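# Consensus Seeking with Noisy Measurements and Malicious Agents: Exact Conditions for Mean Square and Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study agents on a known digraph who observe one another's states in $\mathbb R^d$ through additive noise, when up to $f$ agents are malicious. The others must converge to a common point in the convex hull of their initial states. For independent centered noises with bounded variances and positive densities, we determine exactly the digraphs on which some algorithm, with arbitrary memory and randomization, does so almost surely or in mean square. A complete graph needs $(d+2)f+1$ agents, however small the noise, whereas $(d+1)f+1$ suffice without noise or for weak consensus. The characterization extends to all compact Lipschitz requirements on the limit that preserve unanimity.**

## I. INTRODUCTION

Consensus algorithms have to cope with two kinds of bad data: random measurement errors, and agents that disobey the protocol. For the first kind, Huang and Manton [8] proved that stochastic approximation gives weak, mean square and strong consensus on strongly connected digraphs. Later work covers link failures [9] and removes the random error in the limit [14]; see [4] for a survey.

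For the second kind, exact network conditions are known when communication is noise free. For scalar values they were found in [17], [16] for faulty agents that can tell different neighbors different things. Weaker conditions suffice when all neighbors receive the same signal [10], [11]. This is the malicious agent model of [12], and it is the natural one when states are sensed. For vector values on complete graphs, see [13]. Sufficient conditions for a particular resilient protocol over noisy channels appear in [15]. To our knowledge, no condition that is necessary and sufficient over all algorithms has been given when both kinds of bad data are present.

One might expect the noise to average out and leave the noise free conditions intact. It does not. Take three agents who all observe each other, two of them regular with initial states 0 and 1. Without noise, both move to the median. With Gaussian noise, let the third agent imitate a regular agent that started at 1. Any earlier evidence against this story could have been noise, so the agent that started at 1 must eventually approach 1. The attacker then imitates an agent that started at 0, and keeps alternating. The regular agents can agree with each other, but they cannot also converge.

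In this paper, we show that this attack is the only obstruction to convergence inside the convex hull, on every digraph and in every dimension (Theorem 12). We deduce this from a criterion for general requirements on the limit (Theorem 10). For complete graphs the results are as follows.

| Requirement | No noise, or weak consensus | Mean square or strong consensus with noise |
|---|---|---|
| Convex hull in $\mathbb R^d$ | $n\ge(d+1)f+1$ | $n\ge(d+2)f+1$ |
| Scalar average, $n>3f$: least error relative to the range | $f/(n-f)$ | $2f/(n-f)$ |

The obstruction also applies to bounded martingale difference noises of unknown size. In that case it keeps the probability of success away from one.

Our criterion resembles the similarity condition of [5] for partially synchronous systems, and $(d+2)f+1$ is the asynchronous threshold of [13]. Here the system is synchronous, and the loss is caused by noise. The impossibility proof combines simulation of virtual agents [6] and endless switching between explanations [7] with a change of measure. The algorithm uses rotating leaders [3], local coins [2] and revisable decisions [1].

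## II. THE PROBLEM FORMULATION

Let $G=(\mathcal N,\mathcal E)$ be a digraph with $n\ge2$ nodes, where $(k,i)\in\mathcal E$ means that agent $i$ observes agent $k$. Paths are directed and do not repeat nodes. A single node counts as a path.

Fix an integer $0\le f<n$. The letters $F,F',F'',F_j,D$ always denote sets of at most $f$ nodes. The agents in $F$ are *malicious* and the others are *regular*. Each agent knows $G$, $f$, its own label and the time, but not $F$.

### A. The Measurement Model

Agent $i$ has the state $x_t^i\in\mathbb R^d$ and receives

$$y_t^{ik}=x_t^k+w_t^{ik},\qquad (k,i)\in\mathcal E,\quad t\ge0.\tag{1}$$

There is a filtration $\{\mathcal F_t\}$ such that the states at time $t$ are $\mathcal F_t$-measurable and the noises at time $t$ are $\mathcal F_{t+1}$-measurable. We use two assumptions.

**(A1)** $E[w_t^{ik}\mid\mathcal F_t]=0$ and $\sigma^2\triangleq\sup_{i,k,t}E|w_t^{ik}|^2<\infty$. □

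**(A2)** Given $\mathcal F_t$, the noises $w_t^{ik}$ are independent and have prescribed nonrandom densities $g_t^{ik}$ that are positive everywhere. □

Nondegenerate i.i.d. centered Gaussian noises satisfy both. Our algorithms need only (A1) and do not use $\sigma$.

### B. Algorithms and Attacks

An *algorithm* is any family of Borel maps $\varphi_t^i$. A regular agent follows

$$x_0^i=s_i,\qquad x_{t+1}^i=\varphi_t^i\big(s_i,\ (y_r^{ik})_{r\le t,\,(k,i)\in\mathcal E},\ (u_r^i)_{r\le t}\big).\tag{2}$$

The private coins $u_t^i$ are $\mathcal F_{t+1}$-measurable. Given $\mathcal F_t$ and the noises at time $t$, they are independent and uniform on $[0,1]$.

The malicious states form an arbitrary adapted process, called the *attack*. A *scenario* is a pair $(F,s)$ with $s\in(\mathbb R^d)^n$; the entries indexed by $F$ play no role in (2). An *execution* is the process generated by a scenario, an attack, the noises and the coins.

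A *target* assigns to each scenario a nonempty compact set $\Gamma(F,s)\subset\mathbb R^d$ of acceptable limits, depending only on $(s_k)_{k\notin F}$. We require a constant $\kappa$ such that, in Hausdorff distance,

$$d_H\big(\Gamma(F,s),\Gamma(F,s')\big)\le\kappa\max_k|s_k-s_k'|.\tag{3}$$

The target *preserves unanimity* if $\Gamma(F,s)=\{a\}$ whenever all $s_k$ equal $a$. The main example is the *hull target* $\Gamma(F,s)=\operatorname{conv}\{s_k:k\notin F\}$.

### C. Consensus Notions with Malicious Agents

We adapt the three notions of [8]. Each property below must hold in every execution under the noise model considered, for all regular agents $i,j$. An algorithm is *valid* if $\operatorname{dist}(x_t^i,\Gamma(F,s))\to0$ in probability.

*Definition 1:* (**weak consensus**) The algorithm is valid and $E|x_t^i-x_t^j|^2\to0$. □

*Definition 2:* (**mean square consensus**) There is a random vector $x^*\in\Gamma(F,s)$ such that $E|x_t^i-x^*|^2\to0$. □

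*Definition 3:* (**strong consensus**) Almost surely, the regular states converge to a common limit in $\Gamma(F,s)$. We call this event *success*. □

Each of the last two properties implies validity. A property is *achievable* if some algorithm has it.

### D. The Network Conditions

For $i\notin F\cup F'$, let $R_i(F,F')$ be the set of nodes having a path to $i$ that avoids $F'$ and meets $F$ at most in its first node. Put

$$H_i(F,F')=R_i(F,F')\setminus F.$$

Thus $H_i(F,F')$ consists of the nodes having a path to $i$ that avoids $F\cup F'$. In the following conditions, $i$ and $F'$ may vary from set to set.

**(W)** For every $F$, any two of the sets $R_i(F,F')$ intersect. □

**(S$_d$)** For every $F$, any $d+1$ of the sets $H_i(F,F')$, with repetitions allowed, have a common node. □

Clearly (S$_d$) implies (S$_1$), which implies (W). Condition (S$_1$) is the 3-reach condition of [16], and (W) plays the role of the local broadcast condition of [11].

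*Definition 4:* The scenario $(F',s')$ is *confusable* with $(F,s)$ at agent $i\notin F\cup F'$ if $s'=s$ on $H_i(F,F')$. The *core* of $(F,s)$ is

$$K(F,s)=\bigcap\Gamma(F',s'),\tag{4}$$

where the intersection is over all scenarios confusable with $(F,s)$ at some agent. The *weak core* $K^w(F,s)$ is defined in the same way, with $R_i$ in place of $H_i$. □

We have $K(F,s)\subset K^w(F,s)\subset\Gamma(F,s)$. Of these three sets, only the weak core can depend on the entries of $s$ indexed by $F$.

## III. OBSTRUCTION TO CONVERGENCE

Fix an algorithm and a scenario $(F,s)$. In this section the noises of the given execution either satisfy (A1)–(A2) or are zero. Let the probability space carry countably many independent spare copies of the noises and coins, those of time $t$ entering the filtration at time $t+1$.

Let $(F',s')$ be confusable with $(F,s)$ at $i$. Write $H=H_i(F,F')$, $R=R_i(F,F')$ and $U=\mathcal N\setminus(H\cup F')$. Every edge entering $H$ from outside starts in $F'$ or in $R\cap F$, and $R\cap F\subset U$.

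Given an attack, we define its *switch to $(F',s')$ at time $T$*.

- From time 0, the attacker simulates a virtual agent for each $k\in U$. Its state $\hat x_t^k$ follows (2) from $s_k'$, using a fresh spare copy of the noises and coins. It observes the virtual states of its neighbors in $U$ and the real states of its neighbors in $H\cup F'$.
- Before time $T$ the attack is unchanged.
- From time $T$ on, $x_t^k=\hat x_t^k$ for $k\in R\cap F$. The other malicious agents may follow any adapted process.

Put $z_t^k=x_t^k-\hat x_t^k$ for $k\in R\cap F$. This vector is $\mathcal F_t$-measurable and vanishes for $t\ge T$. For each edge from such a $k$ to a node $j\in H$,

$$y_t^{jk}=\hat x_t^k+(w_t^{jk}+z_t^k).\tag{5}$$

Hence the real agents in $H$ and the virtual agents in $U$ together satisfy (1)–(2) for the scenario $(F',s')$, with the real states of $F'$ as the attack. The only discrepancy is that finitely many noises are shifted as in (5).

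*Lemma 5:* After the switch, let $\Delta_t=\operatorname{dist}(x_t^i,\Gamma(F',s'))$.

(i) If (A1)–(A2) hold and the algorithm is valid for these noise laws, then $\Delta_t\to0$ in probability.

(ii) Suppose the algorithm succeeds with probability at least $q$ in every execution whose noises are bounded and satisfy (A1). If the real and virtual noises are zero, then $P(\Delta_t\to0)\ge q$.

*Proof:* (i) Define $P'$ by

$$\frac{dP'}{dP}=\prod\frac{g_t^{jk}(w_t^{jk}+z_t^k)}{g_t^{jk}(w_t^{jk})},$$

where the product is over $t<T$ and the edges in (5). If $w$ has a positive density $g$, then for every constant $z$ and bounded Borel $h$,

$$E\big[h(w+z)\,g(w+z)/g(w)\big]=Eh(w).$$

Apply this conditionally on $\mathcal F_t$ for each $t<T$. It follows that $P'$ is a probability measure under which the shifted noises, together with the remaining noises and coins, have the prescribed conditional laws. So under $P'$ the system formed by $H$ and $U$ is an execution of $(F',s')$, and $\Delta_t\to0$ in $P'$-probability. The density is strictly positive, so $P\ll P'$ and the convergence also holds under $P$.

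(ii) Fix $M>0$ and $\theta\in(0,1)$. Adjoin independent variables $\chi_t^{jk}$, revealed at time $t+1$, which equal $1$ with probability $1-\theta$ and $-(1-\theta)/\theta$ otherwise. Consider the execution of $(F',s')$ with the attack and coins described above and the noises

$$\chi_t^{jk}\,z_t^k\,\mathbf 1\{|z_t^k|\le M\}$$

on the edges in (5), all other noises being zero. These noises are bounded and satisfy (A1).

Suppose that, for $t<T$, all $\chi_t^{jk}$ equal 1 and all $|z_t^k|\le M$. By induction on $t$, this execution then coincides with the system formed by $H$ and $U$. The probability of this event tends to one as $M\to\infty$ and $\theta\to0$, which proves (ii). □

If a core is empty, then by compactness finitely many of the sets in (4) already have empty intersection.

*Theorem 6:* Suppose that $\nu$ scenarios confusable with $(F,s)$ have targets $\Gamma_1,\dots,\Gamma_\nu$ with empty intersection.

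(i) Under (A1)–(A2), every valid algorithm admits an attack on $(F,s)$ under which, almost surely, the regular states have no common limit. They have no common limit in probability either.

(ii) For every algorithm, the infimum of the probability of success, over executions with bounded noises satisfying (A1), is at most $\nu/(\nu+1)$.

*Proof:* In case (i) put $q=1$. In case (ii) let $q$ be the infimum and take zero noises. Repeat the list of scenarios periodically, and let $i_l$ be an agent at which the $l$th is confusable with $(F,s)$.

Start with any attack and $T_1=0$. At stage $l$, switch the current attack to the $l$th scenario at time $T_l$. By Lemma 5 there is a nonrandom $T_{l+1}>T_l$ such that the event

$$E_l=\{\operatorname{dist}(x^{i_l}_{T_{l+1}},\Gamma_l)\le2^{-l}\}$$

has probability at least $q-2^{-l}$. Later switches change neither the attack before $T_{l+1}$ nor the regular states up to $T_{l+1}$. The stages therefore define a single attack under which all these bounds hold.

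For $1\le j\le\nu$, let $B_j$ be the event that $E_l$ occurs for infinitely many $l\equiv j \pmod\nu$. Then $P(B_j)\ge q$. On $B_1\cap\dots\cap B_\nu$ there is no common limit, since it would belong to every $\Gamma_j$.

In case (i) this intersection has probability one. Moreover $P(E_l)\to1$, so a common limit in probability would also belong to every $\Gamma_j$ almost surely.

In case (ii), success and $B_1,\dots,B_\nu$ are $\nu+1$ events of probability at least $q$ with empty intersection. Hence $(\nu+1)(1-q)\ge1$. □

## IV. MEAN SQUARE AND ALMOST SURE CONVERGENCE

We now assume (A1) and (W) and construct an algorithm. The agents communicate through vanishing oscillations of their states, and use them to narrow down a common region of candidate limits.

### A. Communication Through the States

The times $t\ge1$ are divided into epochs $m=1,2,\dots$. Epoch $m$ consists of a fixed number of *rounds*, each lasting $2L_m$ steps. During this epoch agent $i$ has a base point $c_{m-1}^i$, with $c_0^i=s_i$.

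In each round one designated agent $k$ *broadcasts* a number $a\in[-m,m]$ by setting

$$x_t^k=c_{m-1}^k+(-1)^t m^{-2}a\,e_1,\tag{6}$$

where $e_1$ is the first coordinate vector. The other regular agents stay at their base points. Each observer $i$ of $k$ computes

$$\frac{m^2}{2L_m}\sum_t(-1)^t\langle y_t^{ik},e_1\rangle\tag{7}$$

over the round and truncates the result to $[-m,m]$. If $k$ is malicious, we define the number it broadcasts by the same truncated formula with $x_t^k$ in place of $y_t^{ik}$.

In both cases the reception error is at most

$$\Big|\frac{m^2}{2L_m}\sum_t(-1)^t\langle w_t^{ik},e_1\rangle\Big|.\tag{8}$$

By (A1), the mean square of (8) is at most $m^4\sigma^2/(2L_m)$. The round is *$\delta$-accurate* if (8) is at most $\delta$ for every observer.

To *flood* numbers $v_k\in[-m,m]$, we attach a report $\rho(\pi)$ to every path $\pi$, held by its last node. The report of the one-node path $(k)$ is $v_k$. Paths are treated in order of increasing length, one per round. The last node of $\pi$ broadcasts $\rho(\pi)$, and each observer $i\notin\pi$ records what it receives as the report of $\pi$ extended by $i$. For malicious $k$, we let $v_k$ be the number broadcast in the round of $(k)$.

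Let $\pi$ lead from $k$ to a regular agent, with all nodes after the first regular. If the rounds are $\delta$-accurate, then

$$|\rho(\pi)-v_k|\le n\delta.\tag{9}$$

Vectors are flooded one coordinate at a time.

*Lemma 7:* Assume (W). There is $\delta_0>0$, depending only on $G$ and $f$, such that for each $J\ge1$ there is a *voting procedure* with a fixed number of rounds and the following property. Each regular agent enters a bit and obtains a bit. Call the vote *correct* if all regular agents obtain the same bit and one of them entered it. Under any attack,

$$P(\text{all rounds are }\delta_0\text{-accurate and the vote is not correct})\le(1-2^{-n})^J.$$

*Proof:* See Appendix. □

### B. The Algorithm

Put $\varepsilon_m=2^{-m}$. Let $\mathcal Q_m$ be the family of half-open dyadic cubes of side $\varepsilon_m$ that tile $[-m,m)^d$. Fix an enumeration of the unit cubes and an order on the $2^d$ children of a cube. Cubes of equal size are then ordered lexicographically by their chains of ancestors.

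Agent $i$ stores a region $C_m^i$, with $C_0^i=\mathbb R^d$. Epoch $m$ has four steps.

1. The initial states, truncated coordinatewise to $[-m,m]$, are flooded.
2. Agent $i$ calls a scenario $(F',s')$ with $i\notin F'$ *plausible* if $|\rho(\pi)-s_k'|\le\varepsilon_m$ whenever $\pi$ is a path from a node $k$ to $i$ that avoids $F'$. It *approves* $Q\in\mathcal Q_m$ if $\operatorname{dist}(Q,\Gamma(F',s'))\le2\kappa\varepsilon_m$ for every plausible scenario.
3. A vote is held on each $Q\in\mathcal Q_m$. Agent $i$ enters 1 exactly when it approves $Q$ and $Q\subset C_{m-1}^i$.
4. Agent $i$ lets $C_m^i$ be the union of the cubes for which it obtained 1, and $c_m^i$ the center of the first of them. If there is no such cube, it *resets*: $C_m^i=\mathbb R^d$ and $c_m^i=c_{m-1}^i$.

These rules are Borel. Indeed, by (3), the reports that lead to disapproval of a given cube form a finite union of projections of $\sigma$-compact sets.

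Let $\delta_m=\min\{\delta_0,\varepsilon_m/(n\sqrt d)\}$, and choose $J=J_m$ so that $|\mathcal Q_m|(1-2^{-n})^{J_m}\le2^{-m}$. This fixes the number of rounds. By (8) and Chebyshev's inequality we can then choose $L_m$, independently of $\sigma$, so that all rounds of the epoch are $\delta_m$-accurate except with probability at most $\sigma^22^{-m}$.

Call epoch $m$ *good* if all its rounds are $\delta_m$-accurate, all its votes are correct, and $[-m,m)^d$ contains $\Gamma(F,s)$ and the regular initial states. For large $m$ this fails with probability at most $(1+\sigma^2)2^{-m}$. Let $\tau$ be the last epoch that is not good, or 0 if there is none. Then

$$E\tau^2<\infty.\tag{10}$$

### C. Convergence Analysis

*Lemma 8:* Let epoch $m$ be good. Let $\hat s$ equal $s$ outside $F$, and on $F$ let it consist of the vectors that the malicious agents flood as their own in Step 1.

(i) Every cube approved by a regular agent is within distance $2\kappa\varepsilon_m$ of $\Gamma(F,s)$.

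(ii) If $p\in K^w(F,\hat s)$, and in particular if $p\in K(F,s)$, then every regular agent approves the cube containing $p$.

*Proof:* By (9), the true scenario is plausible for every regular agent. This gives (i).

For (ii), note that $p\in\Gamma(F,s)$, so $p$ lies in a cube of $\mathcal Q_m$. Let $(F',s')$ be plausible for a regular agent $i$. Each $k\in R_i(F,F')$ has a path to $i$ that avoids $F'$ and to which (9) applies. Hence $|s_k'-\hat s_k|\le2\varepsilon_m$.

Let $s''$ equal $\hat s$ on $R_i(F,F')$ and $s'$ elsewhere. Then $p\in\Gamma(F',s'')$ by the definition of the weak core, and (3) gives $\operatorname{dist}(p,\Gamma(F',s'))\le2\kappa\varepsilon_m$. □

*Theorem 9:* Assume (A1) and (W). If every core is nonempty, the algorithm achieves strong and mean square consensus.

*Proof:* Fix $p\in K(F,s)$. For $m>\tau$ all votes are correct, so the regular agents have the same region $C_m$ and reset simultaneously.

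Suppose that they reset in some epoch $m>\tau$. Then $p\in C_m$. The cube of $\mathcal Q_{m+1}$ containing $p$ lies in $C_m$ and is approved by all regular agents, so $p\in C_{m+1}$ and there is no reset in epoch $m+1$. Since dyadic cubes are nested, this argument repeats in every later epoch. Thus there is at most one reset after $\tau$.

Consequently, from some epoch on, the regions $C_m$ are nonempty and bounded, and the regular agents share a base point $c_m$. Every cube that wins a vote received a 1 from some regular agent. So the regions eventually decrease, and Lemma 8(i) gives

$$\operatorname{dist}(c_m,\Gamma(F,s))\le(2\kappa+\sqrt d)\,\varepsilon_m.\tag{11}$$

Fix $j$. For large $m$, the point $c_m$ lies in the first cube of side $2^{-j}$ that meets $C_m$. As $m$ grows, this cube can only move forward in a finite list, so it is eventually constant. Since $j$ is arbitrary, $\{c_m\}$ is a Cauchy sequence. By (11), its limit $x^*$ belongs to $\Gamma(F,s)$.

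By (6), a regular state stays within $1/m$ of its base point during epoch $m$. This proves strong consensus.

Base points chosen up to epoch $\tau$ have norm at most $\tau\sqrt d$, and those chosen later satisfy (11). Hence $\sup_t|x_t^i|\le M(1+\tau)$ for a constant $M$ depending on the scenario. Mean square consensus follows from (10) and dominated convergence. □

*Theorem 10:* Assume (A1)–(A2). Suppose that the target preserves unanimity, or that $G$ satisfies (W). Then the following are equivalent:

(a) strong consensus is achievable;

(b) mean square consensus is achievable;

(c) $K(F,s)\ne\emptyset$ for every scenario.

*Proof:* Each of (a) and (b) implies (c), by Theorem 6(i). Under (W), the converses are Theorem 9.

It remains to derive (W) from (c) when unanimity is preserved. Suppose that $H_i(F,F')$ and $H_j(F,F'')$ are disjoint. Let $s$ equal $a$ on the first set and $b\ne a$ elsewhere. The scenarios $(F',(a,\dots,a))$ and $(F'',(b,\dots,b))$ are confusable with $(F,s)$ and have targets $\{a\}$ and $\{b\}$. This contradicts (c). So (S$_1$) holds, and hence (W). □

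*Theorem 11:* Assume (A1) and (W). If every weak core is nonempty, weak consensus is achievable.

*Proof:* Omit the test $Q\subset C_{m-1}^i$ in Step 3. By Lemma 8(ii), some cube wins its vote in every good epoch. So for $m>\tau$ the regular agents share a base point satisfying (11). Their distances from each other and from $\Gamma(F,s)$ therefore tend to zero almost surely. The bound $M(1+\tau)$ still holds and gives convergence of these distances in mean square. □

*Remark:* Under (S$_1$), Theorem 9 remains true if a malicious agent can show different states to different observers. One replaces $R_i$ by $H_i$ in the Appendix and in the proof of Lemma 8(ii), taking $p\in K(F,s)$. Then (9) is used only along paths of regular agents. □

## V. CONVEX HULLS AND AVERAGES

*Theorem 12:* Assume (A1)–(A2) and take the hull target.

(i) Strong consensus is achievable if and only if (S$_d$) holds, and the same is true of mean square consensus.

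(ii) For undirected $G$, (S$_d$) holds if and only if $n\ge(d+2)f+1$ and $G$ cannot be disconnected by removing at most $2f$ nodes.

(iii) For $d=1$, weak consensus is achievable if and only if (W) holds.

*Proof:* (i) We apply Theorem 10. The core contains the intersection of the finitely many convex sets $\operatorname{conv}\{s_k:k\in H_i(F,F')\}$. Under (S$_d$), any $d+1$ of them have a common point. By Helly's theorem, all of them do.

Conversely, suppose that the sets $H^j=H_{i_j}(F,F_j)$, $0\le j\le d$, have no common node. Take a simplex with vertices $a_0,\dots,a_d$, and let $\Sigma_j$ be the facet opposite $a_j$. For each node $k$ choose $j$ with $k\notin H^j$ and put $s_k=a_j$. Then $s_k\in\Sigma_j$ whenever $k\in H^j$.

Let $s^j$ equal $s$ on $H^j$ and any point of $\Sigma_j$ elsewhere. The scenario $(F_j,s^j)$ is confusable with $(F,s)$, and its target lies in $\Sigma_j$. The facets have no common point, so the core is empty.

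(ii) If both conditions hold, then $H_i(F,F')=\mathcal N\setminus(F\cup F')$. Any $d+1$ such sets share at least $n-(d+2)f\ge1$ nodes.

If removing $F\cup F'$ disconnects $G$, two of the components violate (S$_d$). If $n\le(d+2)f$, partition $\mathcal N$ into possibly empty sets $F,F_0,\dots,F_d$ with $F_0$ and $F_1$ nonempty. Choose $i_j\notin F\cup F_j$. The sets $H_{i_j}(F,F_j)$ then have no common node.

(iii) Under (W), the intervals $\operatorname{conv}\{s_k:k\in R_i(F,F')\}$ intersect pairwise. Their common points lie in the weak core, so Theorem 11 applies.

Conversely, let $R_i(F,F')$ and $R_j(F,F'')$ be disjoint. Put $s=0$ on the first set and $s=1$ elsewhere. The switches at time 0 to $(F',(0,\dots,0))$ and to $(F'',(1,\dots,1))$ prescribe the states of disjoint sets of malicious agents, so both can be made together. For a valid algorithm, Lemma 5(i) gives $x_t^i\to0$ and $x_t^j\to1$ in probability. This excludes weak consensus. □

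*Remark:* The proof of (i) uses $d+1$ scenarios. So when (S$_d$) fails, Theorem 6(ii) shows that no algorithm can guarantee a success probability above $(d+1)/(d+2)$ for all bounded noises satisfying (A1). □

For $d=1$, the *averaging target with tolerance $\lambda\ge0$* is the interval centered at the mean of the regular initial states, with radius $\lambda$ times their range. It satisfies (3) and preserves unanimity.

*Corollary 13:* Let $G$ be complete and assume (A1)–(A2).

(i) For the hull target, weak consensus is achievable exactly when $n\ge(d+1)f+1$. Strong or mean square consensus is achievable exactly when $n\ge(d+2)f+1$.

(ii) For the averaging target with $n>3f$, weak consensus is achievable exactly when $\lambda\ge f/(n-f)$. Strong or mean square consensus is achievable exactly when $\lambda\ge2f/(n-f)$.

If the noises are zero instead, all three notions have the thresholds stated for weak consensus.

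*Proof:* On a complete graph, $R_i(F,F')=\mathcal N\setminus F'$, and (W) holds when $n>2f$. Consider the condition

$$K(\emptyset,s)=\bigcap_{F'}\Gamma(F',s)\ne\emptyset\quad\text{for all }s.\tag{12}$$

It is necessary for each of the three notions, with or without noise. Indeed, an execution without malicious agents is also an execution of every scenario $(F',s)$. Validity and agreement then force each state to approach all the compact sets in (12).

For $n>2f$, condition (12) gives weak consensus by Theorem 11. Without noise it gives all three notions: every regular agent sees the same vector $x_0$ and moves to the lexicographically smallest point of $K(\emptyset,x_0)$.

(i) The proof of Theorem 12(i), restricted to $F=\emptyset$, shows that (12) holds exactly when $\mathcal N$ cannot be covered by $d+1$ sets of size at most $f$. The second threshold follows from Theorem 12(i)–(ii).

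(ii) Two scenarios $(F',s')$ and $(F'',s'')$ confusable with $(F,s)$ agree on the nonempty set $I=\mathcal N\setminus(F\cup F'\cup F'')$. Put $b=\min(|F'|,|F''|)$. The uniform distributions on their regular agents have common mass on $I$ equal to

$$\frac{|I|}{n-b}\ \ge\ 1-\frac{f+|F|}{n-f}.$$

Their sets of regular values share a point. So their means differ by at most $(f+|F|)/(n-f)$ times the sum of their ranges. Compact intervals that intersect pairwise have a common point, and hence $K(F,s)\ne\emptyset$ when $\lambda\ge(f+|F|)/(n-f)$.

This bound is sharp. Let $f$ regular agents start at 1 and the others at 0. Declaring those $f$ agents malicious and giving $F$ the value 0 produces the target $\{0\}$. Declaring $f$ of the zeros malicious and giving $F$ the value 1 produces mean $(f+|F|)/(n-f)$ and range at most 1.

Taking $F=\emptyset$ gives the threshold for (12). Taking $|F|=f$ gives the threshold for Theorem 10(c). □

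## VI. CONCLUSIONS

We have characterized the digraphs on which regular agents can converge inside their convex hull despite measurement noise and malicious agents. Noise lets an attacker tell different stories at different times. As a result, mean square and strong consensus can require a more redundant network than weak consensus does.

The algorithm establishes achievability only. It uses knowledge of the graph and exponentially many rounds, and we claim no convergence rate. Theorem 6 does not exclude algorithms that know a noise bound and accept a small probability of failure. It remains open to find the exact condition for weak consensus on general digraphs when $d\ge2$, and to determine where a local recursion of stochastic approximation type can attain our thresholds.

## VII. APPENDIX

*Proof of Lemma 7:* The proof has three steps.

*Step 1.* Suppose that broadcasts are received exactly. We give a procedure that takes numbers $v_i$ and leaves all regular agents with the same number, lying between their smallest and largest inputs. Agreement under exact local broadcast is known [11]; we need a version that uses only maxima and minima.

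There is one phase for each set $D$. Choose a strong component $A$ of $G-D$ that no edge of $G-D$ enters, and a leader $r\in A$. Then $R_r(D,D)=A$. By (W), $A$ meets every set $R_i(D,F')$. In particular, $r$ has a path in $G-D$ to every node outside $D$.

In the phase for $D$, the current numbers are flooded. Agent $i$ computes

$$v_i^-=\max_{F'\not\ni i}\ \min_\pi\rho(\pi),\qquad v_i^+=\min_{F'\not\ni i}\ \max_\pi\rho(\pi),$$

where $\pi$ ranges over the paths to $i$ that avoid $F'$. The one-node path shows that $v_i^-\le v_i\le v_i^+$. For regular $i$, the choice $F'=F$ shows that $[v_i^-,v_i^+]$ lies in the range of the current regular numbers.

The leader computes

$$p=\max_{a\in A,\ F'\not\ni a}\ \ \min_{k\in R_a(D,F')}\tilde v_k.\tag{13}$$

Here $\tilde v_k$ is its report along a fixed path from $k$ that meets $D$ at most in its first node. Such a path exists because $A$ is strongly connected.

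Then $p$ is flooded. Each $i\notin D$ reads the report along a fixed path from $r$ in $G-D$, projects it onto $[v_i^-,v_i^+]$, and takes the result as its new $v_i$. Agents in $D$ keep their numbers. Thus the range of the regular numbers never grows.

Consider the phase $D=F$. Then $\tilde v_k=v_k$, and every regular agent receives $p$. Fix a regular $i$ and a set $F'\not\ni i$, and choose $a\in A\cap R_i(F,F')$. Concatenating paths gives $R_a(F,F')\subset R_i(F,F')$. So each $v_k$ with $k\in R_a(F,F')$ occurs among the reports of $i$ along paths avoiding $F'$.

The smallest of these numbers is at most $p$, by (13). The largest is at least $p$, because by (W) the set $R_a(F,F')$ meets the set attaining the maximum in (13). Since $F'$ was arbitrary, $v_i^-\le p\le v_i^+$. All regular agents therefore adopt $p$, and they keep it in later phases.

*Step 2.* Let $N$ be the number of rounds in Step 1, and put $\delta_0=1/(10N)$. Suppose that the procedure is run with $\delta_0$-accurate rounds. Compare it with the exact run in which the malicious agents broadcast the same numbers.

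Maxima and minima are nonexpansive in the maximum norm, and the projection onto an interval is composed of them. So each round increases the largest discrepancy between the two runs by at most $\delta_0$. Hence all regular outputs $\beta_i$ are within $1/10$ of a single number in the range of the regular inputs.

*Step 3.* Starting from the entered bits, repeat the following $J$ times. Run the procedure of Step 1. Agent $i$ then sets its bit to 0 if $\beta_i\le1/3$, to 1 if $\beta_i\ge2/3$, and to a fresh fair coin otherwise.

An accurate repetition preserves unanimous bits. In any accurate repetition, $|\beta_i-\beta_j|\le1/5$, so the regular agents that do not toss a coin choose the same bit. Given everything that precedes the tosses, the regular bits then become unanimous with probability at least $2^{-n}$.

Therefore the probability that all $J$ repetitions are accurate and the final bits differ is at most $(1-2^{-n})^J$. If all repetitions are accurate and the final bits agree, the vote is correct: either both bits were entered by regular agents, or a unanimous input was preserved. □

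## REFERENCES

[1] D. Angluin, M. J. Fischer, and H. Jiang. Stabilizing consensus in mobile networks. *Proc. DCOSS*, 2006.

[2] M. Ben-Or. Another advantage of free choice: completely asynchronous agreement protocols. *Proc. ACM PODC*, 1983.

[3] P. Berman, J. A. Garay, and K. J. Perry. Towards optimal distributed consensus. *Proc. IEEE FOCS*, 1989.

[4] Z. Chen, N. Michelusi, T. Charalambous, and K. Huang. Distributed consensus, optimization, and learning under communication constraints. arXiv:2611.06524, 2026.

[5] P. Civit, S. Gilbert, R. Guerraoui, J. Komatovic, and M. Vidigueira. On the validity of consensus. *Proc. ACM PODC*, 2023.

[6] M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, vol. 1, 1986.

[7] E. M. Gold. Language identification in the limit. *Information and Control*, vol. 10, 1967.

[8] M. Huang and J. H. Manton. Stochastic approximation for consensus seeking: mean square and almost sure convergence. *Proc. 46th IEEE CDC*, New Orleans, LA, Dec. 2007.

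[9] S. Kar and J. M. F. Moura. Distributed consensus algorithms in sensor networks with imperfect communication: link failures and channel noise. *IEEE Trans. Signal Process.*, vol. 57, 2009.

[10] M. S. Khan, S. S. Naqvi, and N. H. Vaidya. Exact Byzantine consensus on undirected graphs under local broadcast model. *Proc. ACM PODC*, 2019.

[11] M. S. Khan, L. Tseng, and N. H. Vaidya. Exact Byzantine consensus on arbitrary directed graphs under local broadcast model. *Proc. OPODIS*, 2019.

[12] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram. Resilient asymptotic consensus in robust networks. *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[13] H. Mendes, M. Herlihy, N. Vaidya, and V. K. Garg. Multidimensional agreement in Byzantine systems. *Distributed Computing*, vol. 28, 2015.

[14] H. Reisizadeh, B. Touri, and S. Mohajer. Distributed optimization over time-varying graphs with imperfect sharing of information. arXiv:2106.08469, 2021.

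[15] H. Rezaee, T. Parisini, and M. M. Polycarpou. Almost sure resilient consensus under stochastic interaction: links failure and noisy channels. *IEEE Trans. Automat. Control*, vol. 66, 2021.

[16] D. Sakavalas, L. Tseng, and N. H. Vaidya. Asynchronous Byzantine approximate consensus in directed networks. *Proc. ACM PODC*, 2020.

[17] L. Tseng and N. H. Vaidya. Fault-tolerant consensus in directed graphs. *Proc. ACM PODC*, 2015.
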